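\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,array,cite}

\newcommand{\cK}{{\cal K}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cN}{{\cal N}}
\newcommand{\Lbarsq}{\overline{{\cal L}^2}}
\newcommand{\Ex}{\mathbb{E}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\title{Subpacketization Lower Bounds for Caching Line Graphs and New Upper Bounds for Ruzsa--Szemer\'edi Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds on the subpacketization $F$ of coded caching with $K$ users, at least $K$ files, symmetric uncoded caching and a constant uncached fraction $p$. For small $\epsilon$ and large $K$, a clique cover delivery of rate at most $(1+\epsilon)p/(1-p)$ needs $F\geq K(\log K)^{\Omega(1/(\epsilon\log(1/\epsilon)))}$. For fixed $m\geq1$, a linear delivery whose rate is a constant below $p/(1-p^{1/(m+1)})^{m+1}$ needs $F=\Omega(K\log^{(m)}K)$. If $F=O(K)$, the rate is at least $(\log^*K)^{(1-o(1))\log^*K}$.

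These bounds improve the known upper bounds for Ruzsa--Szemer\'edi graphs. For small fixed $\gamma$, an $n$-vertex graph that splits into induced matchings of size $(1/4-\gamma)n$ has at most $n/(\log n)^{\Omega(1/(\gamma\log(1/\gamma)))}$ of them. The previous bound, due to Fox, Huang and Sudakov, was $n/(\log n)^{1+o(1)}$. We also show that graphs of constant edge density have strong chromatic index at least $n(\log^*n)^{(1-o(1))\log^*n}$, where Fox's removal lemma gives $n2^{\Omega(\log^*n)}$.
\end{abstract}

\section{Introduction}
Caching moves network traffic away from busy hours by storing parts of files at the users in advance. In the model of Maddah-Ali and Niesen \cite{MaN}, a server holding $N$ files broadcasts to $K$ users, each of which has room for $M$ files. Every file is cut into $F$ subfiles, and $F$ is called the \textit{subpacketization}. The \textit{rate} $R$ is the length of the broadcast in units of files. We write $p=1-\frac MN$ for the uncached fraction and assume $N\geq K$. For constant $p$, the rate of the scheme in \cite{MaN} tends to $p/(1-p)$ as $K$ grows. This is optimal for uncoded caching \cite{WTP,YMA}, but the scheme has $F$ exponential in $K$.

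Most schemes with smaller $F$ are placement delivery arrays \cite{YCTC}, or equivalently strong edge colorings of bipartite graphs \cite{YTCC}. Krishnan \cite{Kri} described them as clique covers derived from \textit{caching line graphs}, and proved the subpacketization-dependent bound $RF\geq (K+F)p-1$. For constant $p$, this bound and its refinements in \cite{CKSM} are of order $K+F$. At constant rate they therefore force only $F=\Omega(K)$. We ask how far above $K$ the subpacketization must lie, and how the answer depends on the rate.

For clique covers this is a question about Ruzsa--Szemer\'edi graphs \cite{SZG,STD}. We call a graph an \textit{$(n,c,t)$-RS graph} if it has $n$ vertices and its edges can be partitioned into $t$ induced matchings, each with at least $cn$ edges. For fixed $c>1/4$ the number $t$ is bounded, and for $c=1/4$ it is at most logarithmic in $n$ \cite{FHS} (see also \cite{Quarter}). For fixed $c<1/4$ it can be as large as $n^{\Omega(1/\log\log n)}$ \cite{FLNRRS,FHS}. Table \ref{tab1} collects the known impossibility results. Fox, Huang and Sudakov \cite{FHS} asked for the gap to be closed in some range below $1/4$. Even for $c$ very close to $1/4$, their upper bound saves only a factor $(\log n)^{1+o(1)}$.

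\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Reference & Setting & Bound\\
\hline
Krishnan \cite{Kri} & any delivery & $RF\geq (K+F)p-1$\\
\hline
Shangguan et al.\ \cite{SZG}, using \cite{RS} & clique cover, $R=O(1)$ & $F=\omega(K)$\\
\hline
Fox et al.\ \cite{FHS} & RS graph, $c$ close to $1/4$ & $t\leq n/(2^{\Omega(\log^*n)}\log n)$\\
\hline
Fox et al.\ \cite{FHS} & RS graph, $c>1/5$ & $t=O(n/\log n)$\\
\hline
Fox \cite{Fox}, as quoted in \cite{FHS} & RS graph, $c>0$ & $t\leq n/\log^{(m)}n$ with $m=O(\log(1/c))$\\
\hline
Removal lemma of Fox \cite{Fox} & graph with $\Omega(n^2)$ edges & strong chromatic index $\geq n2^{\Omega(\log^*n)}$\\
\hline
\end{tabular}
\caption{Known results, for symmetric uncoded caching and constant $p$ and $c$}
\label{tab1}
\end{table}

Our results are listed in Table \ref{tab2}. Section \ref{model} recalls the graph model. Section \ref{near} treats clique covers of near-optimal rate by a spectral argument. It shows that $F/K$ exceeds any given power of $\log K$ once the rate is within a small enough constant factor of optimal. Section \ref{partition} proves a bound for larger rates by repeatedly partitioning one side of the caching graph. In Section \ref{analysis} we work out its asymptotics and derive the statements on RS graphs. Section \ref{conclusion} discusses what remains open.

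\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Setting & Bound & Theorem\\
\hline
clique cover, $R\leq(1+\epsilon)p/(1-p)$, $\epsilon$ small & $F\geq K(\log K)^{\Omega(1/(\epsilon\log(1/\epsilon)))}$ & \ref{thmnear}\\
\hline
linear delivery, $R$ a constant below $p/(1-p^{1/(m+1)})^{m+1}$ & $F=\Omega(K\log^{(m)}K)$ & \ref{thmlevels}\\
\hline
any delivery, $F=O(K)$ & $R\geq(\log^*K)^{(1-o(1))\log^*K}$ & \ref{thmlinear}\\
\hline
RS graph, $c=1/4-\gamma$, $\gamma$ small & $t\leq n/(\log n)^{\Omega(1/(\gamma\log(1/\gamma)))}$ & \ref{thmrs}(a)\\
\hline
RS graph, $c>2^{-(m+2)}$ (so $c>1/8$ for $m=1$) & $t=O(n/\log^{(m)}n)$ & \ref{thmrs}(b)\\
\hline
graph with $\Omega(n^2)$ edges & strong chromatic index $\geq n(\log^*n)^{(1-o(1))\log^*n}$ & \ref{thmrs}(c)\\
\hline
\end{tabular}
\caption{Results of this work, for symmetric uncoded caching, constant $p,c,\gamma$ and $m\geq 1$, and large $K$ and $n$}
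\label{tab2}
\end{table}

The proofs draw on several earlier ideas. Passing to a part of a graph with few large eigenvalues, and then enumerating the top eigenspace, is the strategy of Arora, Barak and Steurer \cite{ABS}. We count those eigenvalues by a Nash-type iteration \cite{DS}. The rank function of Section \ref{partition} is the usual polymatroid of index coding \cite{BKL}, and our partition lemma uses an increment argument in the style of Frieze and Kannan \cite{FK}. One round of partitioning already appears in \cite{FHS}. Gaining a constant factor per round is the principle behind \cite{Fox}. Here the gain per round grows with the number of rounds when $p$ is constant.

\textit{Notations and Terminology:} We write $\log$ for the base $2$ logarithm and $\log^{(m)}$ for its $m$-fold iterate. The least $m$ with $\log^{(m)}x\leq1$ is $\log^*x$. The neighborhood of a vertex $v$ is $\cN(v)$. A matching is \textit{induced} if no other edge of the graph joins two of its vertices. A \textit{strong edge coloring} is a partition of the edges into induced matchings, and the \textit{strong chromatic index} is the least number of colors in one. A \textit{polymatroid} is a nondecreasing submodular set function $g$ with $g(\emptyset)=0$, and we put $g(T\mid A)=g(T\cup A)-g(A)$. This quantity is subadditive in $T$ and nonincreasing in $A$. It also satisfies $g(T\mid A\cup A')\geq g(T\mid A)-g(A')$.

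\section{Bipartite Caching Graphs and Delivery based on \cite{YTCC,Kri}}
\label{model}
Let $\cK$ be the set of $K$ users and $\cF$ the set of $F$ subfile indices. The subfiles $W_{i,f}$ are independent and uniform on a finite abelian group ${\cal A}$. Caching is uncoded and \textit{symmetric}: for each $f$, a user stores either all the subfiles $W_{i,f}$ or none of them. The \textit{caching graph} $B$ is the bipartite graph on $\cK$ and $\cF$ in which $kf$ is an edge when user $k$ does not store index $f$. We say that $B$ has \textit{uncached fraction at least $p$} if $|E(B)|\geq pKF$. We do not assume that $B$ is regular.

Let the users demand distinct files $W_{d_k}$. Put $X_{kf}=W_{d_k,f}$ for each edge $kf$, and set all other subfiles to zero. Any error-free transmission scheme then gives the following object.

\begin{definition}
A \underline{delivery of length $S$} for $B$ is a function $Y$ of $(X_e)_{e\in E(B)}$ that takes at most $|{\cal A}|^S$ values, such that each $X_{kf}$ is determined by $Y$ and $\{X_{k'f'}:f'\notin\cN(k)\}$. Its rate is $R=S/F$. It is \underline{linear} if ${\cal A}=\mathbb F^b$ for a finite field $\mathbb F$ and $Y$ is a linear map into $\mathbb F^{Sb}$.
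\end{definition}

Let ${\cal L}$ be the line graph of $B$, and let $\Lbarsq$ be the complement of its square. The cliques of $\Lbarsq$ are the induced matchings of $B$ \cite{Kri}. A \textit{clique cover} of $\Lbarsq$ with $S$ cliques can be made disjoint, and is then a strong edge coloring of $B$ with at most $S$ colors. Sending the sum of the $X_e$ in each color class gives a linear delivery of length $S$ over any finite field.

The next two lemmas are standard, and we include their short proofs.

\begin{lemma}
\label{translate}
An $(n,c,t)$-RS graph gives a caching graph with $K=t$, $F=n$ and uncached fraction at least $2c$, together with a clique cover of rate at most $1$.
\end{lemma}
\begin{IEEEproof}
Take the matchings $M_k$ as users and the vertices as subfile indices. Join $k$ to each vertex $v$ covered by $M_k$, and color $kv$ by the partner of $v$ in $M_k$. Suppose that distinct edges $kv$ and $k'v'$ have color $u$. Then $k\neq k'$ and $uv\in M_k$. The matching $M_{k'}$ is induced and covers $u$, so it does not cover $v$. Likewise $M_k$ does not cover $v'$. Hence every color class is an induced matching.
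\end{IEEEproof}

Let $B^T$ be the caching graph obtained from $B$ by exchanging users and subfile indices. The following is the transposition of a fitting matrix in the sense of \cite{BBJK}.

\begin{lemma}
\label{transpose}
If $B$ has a linear delivery of length $S$, then so does $B^T$.
\end{lemma}
\begin{IEEEproof}
Write $Y=\sum_eG_eX_e$ and fix an edge $kf$. Consider inputs supported on the edges $k'f'$ with $f'\in\cN(k)$. User $k$ then has zero side information, so $Y=0$ forces $X_{kf}=0$. Hence there is a matrix $D_{kf}$ such that, whenever $kf'\in E(B)$, the product $D_{kf}G_{k'f'}$ is the identity for $k'f'=kf$ and is zero otherwise.

For $B^T$, send $\sum_eD_e^TX_e$. The new user $f'$ subtracts the terms $D_{kf}^TX_{kf}$ with $k\notin\cN(f')$, which it knows. It then multiplies by $G_{k'f'}^T$ to obtain $X_{k'f'}$.
\end{IEEEproof}

\section{Lower Bound for Clique Covers of Near-Optimal Rate}
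\label{near}
A clique cover defines a second bipartite graph, between subfile indices and cliques. If the rate is near-optimal, the users give $K$ Boolean functions on this graph that rarely change along an edge and are far from each other. We shall place many of them close to a space whose dimension is a small power of $F/K$.

Let $\nu$ be a probability distribution on the edges $uv$ of a bipartite graph, with marginals $\mu$ and $\mu'$. By the \textit{singular values} of $\nu$ we mean those of the conditional expectation operator from $L^2(\mu')$ to $L^2(\mu)$. They lie in $[0,1]$. In the next lemma, the bound on their number depends on $n/K$ and not on $n$.

\begin{lemma}
\label{reweight}
Let $H$ be a bipartite graph with at most $n$ vertices on each side, maximum degree at most $K$, and at least $\beta Kn$ edges, where $0<\beta\leq1$. Put $L=\max(n/K,e^2)$ and $\kappa=(e/\beta)^3$. There is a distribution $\nu$ on $E(H)$, with marginals $\mu$ and $\mu'$, that has the following properties.
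\begin{itemize}
\item[(i)] Every edge $uv$ has $\nu(uv)\leq\frac{\kappa}{K}\sqrt{\mu(u)\mu'(v)}$.
\item[(ii)] For $0<\eta\leq1/2$, at most $e^4\kappa L^{6\eta\ln(1/\eta)}$ singular values of $\nu$ are at least $1-\eta$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{appreweight}.
\end{IEEEproof}

\begin{theorem}
\label{thmnear}
For every $p_0\in(0,1/2]$ there are positive constants $\alpha$, $\epsilon_0$ and $K_0$ such that the following holds for $p\in[p_0,1-p_0]$, $K\geq K_0$ and $1/K\leq\epsilon\leq\epsilon_0$. If a caching graph with uncached fraction at least $p$ has a clique cover of rate $R\leq(1+\epsilon)\frac{p}{1-p}$, then
\[
F\geq K(\log K)^{\alpha/(\epsilon\log(1/\epsilon))}.
\]
\end{theorem}
\begin{IEEEproof}
View the cover as a strong edge coloring of $B$ with a set $\Sigma$ of $S=RF$ colors. For each edge $kf$ of color $s$, put the edge $fs$ into a set $M_k$. Let $H_0$ be the bipartite graph on $\cF$ and $\Sigma$ formed by all these edges. As the coloring is strong, the sets $M_k$ are disjoint induced matchings of $H_0$. In particular, the degrees of $H_0$ are at most $K$.

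Let $x_k$ be the indicator of the vertices of $\cF$ covered by $M_k$. Let $y_k$ be the indicator of the vertices of $\Sigma$ \textit{not} covered by $M_k$. For $fs\in M_k$ we have
\begin{equation}
\label{unique}
(x_{k'}(f),y_{k'}(s))=(1,0)\quad\text{if and only if}\quad k'=k.
\end{equation}
Define the \textit{length} of $fs$ as the number of users $k'$ with $x_{k'}(f)\neq y_{k'}(s)$. One matching covers both ends of $fs$, and $K+1-\deg f-\deg s$ matchings cover neither. The length is thus $K+2-\deg f-\deg s$.

By the Cauchy--Schwarz inequality, the averages of $\deg f$ and $\deg s$ over the edges of $H_0$ are at least $pK$ and $pK/R$ respectively. So the average length is at most
\[
K+2-pK-\frac{(1-p)K}{1+\epsilon}\leq\epsilon K+2\leq3\epsilon K.
\]
Let $H$ consist of the edges of length at most $6\epsilon K$. It contains at least half of the edges of $H_0$. We take $\epsilon_0\leq1$, so that $n=\max(F,S)\leq2F/p_0$. Apply Lemma \ref{reweight} to $H$ with $\beta=p_0^2/4$, and note that $\kappa$ depends only on $p_0$.

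Since $M_k$ is a matching, (i) and Cauchy--Schwarz give $\nu(M_k)\leq\kappa/K$. These masses sum to $1$, so at least $K/(2\kappa)$ users have $\nu(M_k)\geq1/(2K)$. Put $\delta_k=\Ex_\nu(x_k(f)-y_k(s))^2$. By the choice of $H$ we have $\sum_k\delta_k\leq6\epsilon K$, so at most $K/(4\kappa)$ users have $\delta_k>24\kappa\epsilon$. There is therefore a set $U$ of at least $K/(4\kappa)$ users with
\[
\nu(M_k)\geq\frac1{2K}\qquad\text{and}\qquad\delta_k\leq24\kappa\epsilon .
\]

Consider the vectors $z_k=(x_k,y_k)$ in $L^2(\mu)\oplus L^2(\mu')$. They have norm at most $\sqrt2$. For distinct $k,k'\in U$, it follows from (\ref{unique}), (i) and Cauchy--Schwarz that
\begin{align*}
\frac1{2K}\leq\nu(M_k)
&\leq\frac\kappa K\sum_{fs\in M_k}\sqrt{\mu(f)\mu'(s)}\,\big(|x_k(f)-x_{k'}(f)|+|y_k(s)-y_{k'}(s)|\big)\\
&\leq\frac\kappa K\big(\|x_k-x_{k'}\|+\|y_k-y_{k'}\|\big)\leq\frac{\sqrt2\kappa}{K}\|z_k-z_{k'}\|.
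\end{align*}
Hence $\|z_k-z_{k'}\|\geq1/(3\kappa)$.

Let $\eta=24\kappa\epsilon(12\kappa)^2$, and choose $\epsilon_0$ so that $\eta\leq1/2$. Let $d$ be the number of singular values $\sigma_i\geq1-\eta$. Their left and right singular vectors span a space ${\cal V}$ of dimension $2d$. Let $a_i$ and $b_i$ be the coefficients of $x_k$ and $y_k$ in the singular bases, padded with zeros if the dimensions differ. Then
\[
\delta_k=\sum_i(a_i^2+b_i^2-2\sigma_ia_ib_i)\geq\sum_i(1-\sigma_i)(a_i^2+b_i^2)\geq\eta\,\mathrm{dist}(z_k,{\cal V})^2 .
\]
So each $z_k$ with $k\in U$ is within $1/(12\kappa)$ of ${\cal V}$. The projections of these vectors onto ${\cal V}$ are at least $1/(6\kappa)$ apart and lie in a ball of radius $\sqrt2$. Comparing volumes gives
\[
\frac{K}{4\kappa}\leq(1+12\sqrt2\,\kappa)^{2d}.
\]
Thus $d=\Omega(\log K)$. For large $K_0$, property (ii) now yields $L^{6\eta\ln(1/\eta)}\geq\sqrt{\log K}$, that is,
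\[
L\geq(\log K)^{1/(12\eta\ln(1/\eta))}.
\]
The exponent is at least $e/12$, so we may assume $L\geq4/p_0^2>e^2$. Then $L=n/K$ and $F/K\geq p_0L/2\geq\sqrt L$. Finally $\eta\ln(1/\eta)=O(\epsilon\log(1/\epsilon))$, with a constant depending only on $p_0$.
\end{IEEEproof}

\section{A Lower Bound on the Rate via Iterated Partitions}
\label{partition}
In this section $B$ has uncached fraction at least $p>0$ and a delivery of length $S$, which need not be linear. We use the delivery only through the next lemma.

\begin{lemma}
\label{ranks}
There are polymatroids $g$ and $g_k$, $k\in\cK$, on $\cF$ such that for all $T,A\subseteq\cF$ and $f\in\cF$,
\begin{itemize}
\item[(R1)] $g_k(T\mid A)\leq g(T\mid A)\leq S$;
\item[(R2)] $g_k(T)=|T|$ if $T\subseteq\cN(k)$;
\item[(R3)] $\sum_{k\in\cN(f)}g_k(f\mid A)\leq g(f\mid A)$.
\end{itemize}
In particular, $S\geq pK$.
\end{lemma}
\begin{IEEEproof}
Measure entropy to base $|{\cal A}|$. For $J\subseteq E=E(B)$, let $h(J)=H(Y\mid X_{E\setminus J})$. Then $h(\emptyset)=0$ and $h(E)\leq S$. For $e\notin J$, independence of the subfiles gives
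\begin{equation}
\label{increment}
h(e\mid J)=1-H(X_e\mid Y,X_{E\setminus(J\cup e)}).
\end{equation}
This is nonnegative and nonincreasing in $J$, so $h$ is a polymatroid.

Let $E_T$ be the set of edges with an end in $T$. Let $I_k$ be the set of edges of $E_{\cN(k)}$ that do not contain $k$. Define
\[
g(T)=h(E_T),\qquad g_k(T)=h(E_T\mid I_k).
\]
Submodularity of $h$ gives (R1). If $T\subseteq\cN(k)$, then $E_T\setminus I_k$ consists of $|T|$ edges at $k$. When they are added to $I_k$ one at a time, each increment (\ref{increment}) equals $1$, because user $k$ can decode. This gives (R2).

For (R3), add the edges $kf$, $k\in\cN(f)$, to $E_A$ one at a time. The edges added before $kf$ lie in $I_k$. So the increment of $kf$ is at least $h(kf\mid E_A\cup I_k)=g_k(f\mid A)$. The last claim follows by taking $A=\emptyset$ and an index $f$ of degree at least $pK$.
\end{IEEEproof}

\begin{example}
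For a clique cover, $g(T)$ is the number of colors on the edges at $T$. Of these, $g_k(T)$ counts the colors that do not occur on $I_k$.
\end{example}

By (R2), a few indices from $\cN(k)$ have small rank under $g_k$. We now find a partition, common to all users, in which this remains true for a few arbitrary indices from any part that typically meets $\cN(k)$.

\begin{lemma}
\label{regular}
Let $C\subseteq\cF$ be nonempty and let $\delta,\lambda>0$. There is a partition of $C$ into at most $2^{S/(\delta\lambda)}$ parts with the following property. For every user $k$, all but at most $\delta|C|$ elements of $\cN(k)\cap C$ lie in parts $P$ for which
\begin{equation}
\label{quiet}
g_k(T)\leq\lambda+(|T|+1)\sqrt S\quad\text{for all }T\subseteq P.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Define $\rho(P)=\max_{T\subseteq P}\big(g(T)-\sqrt S\,|T|\big)$. This function is nondecreasing and takes values in $[0,S]$. Put $\Delta_k(P)=\rho(P)-\rho(P\cap\cN(k))$.

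Let $T_0$ attain the maximum in $\rho(P\cap\cN(k))$. That maximum is nonnegative, so $|T_0|\leq\sqrt S$. For $T\subseteq P$, using $T_0\cup T$ in the definition of $\rho(P)$ gives $g(T\mid T_0)\leq\Delta_k(P)+\sqrt S|T|$. By (R1) and (R2),
\[
g_k(T)\leq g_k(T_0)+g_k(T\mid T_0)\leq\Delta_k(P)+(|T|+1)\sqrt S .
\]
So (\ref{quiet}) holds whenever $\Delta_k(P)\leq\lambda$.

Start from the partition $\{C\}$. Suppose some user $k$ has more than $\delta|C|$ neighbors in parts with $\Delta_k(P)>\lambda$. Then split every part $P$ into $P\cap\cN(k)$ and $P\setminus\cN(k)$. This lowers $\sum_P|P|\rho(P)$ by more than $\delta\lambda|C|$. The sum lies in $[0,S|C|]$, so the process stops after at most $S/(\delta\lambda)$ rounds. Each round at most doubles the number of parts.
\end{IEEEproof}

Fix an integer $r\geq2$ and let $\psi(x)=x+x^2+\dots+x^r$. For $y\geq0$ put
\[
\phi_0(y)=y,\qquad\phi_j(y)=\psi(y^{1/j})^j\quad(j\geq1),
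\]
and let $\phi_j(y)=0$ for $y<0$. On $y\geq0$, the function $\phi_j$ is a sum of powers of $y$ with exponents at least $1$. It is therefore convex and nondecreasing on $\mathbb R$. Moreover,
\begin{equation}
\label{holder}
\psi(\pi)\,\phi_j(z/\pi)\geq\phi_{j+1}(z)\qquad\text{for }0<z\leq\pi .
\end{equation}
For $j=0$ this holds because $\psi(x)/x$ is increasing. For $j\geq1$ it is H\"older's inequality applied to
$\sum_iz^{i/(j+1)}=\sum_i(\pi^i)^{1/(j+1)}\big((z/\pi)^{i/j}\big)^{j/(j+1)}$.

\begin{proposition}
\label{main}
Let $m\geq0$ be an integer, $0<\delta<1$ and $a=3r/\delta^2$. Choose $L_0\geq S/F$ and define $L_{i+1}=2^{aL_i}$. If
\begin{equation}
\label{size}
\sqrt S\geq4r^{m+1}L_m/\delta,
\end{equation}
then $S\geq K\phi_{m+1}\big(p-3(m+1)\delta\big)$.
\end{proposition}
\begin{IEEEproof}
For nonempty $C\subseteq\cF$ and any $A\subseteq\cF$, put
\[
y_k(C,A)=\frac{g_k(\cN(k)\cap C\mid A)}{|C|}\in[0,1].
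\]
We prove the following claim for $j=0,\dots,m+1$ by induction.

\textit{Claim.} If $|C|\geq S/L_{m+1-j}$, then for every $A$ there is $T\subseteq C$ with $|T|\leq r^j$ and
\[
g(T\mid A)\geq\sum_k\phi_j\big(y_k(C,A)-3j\delta\big).
\]

The proposition follows from the case $j=m+1$, $C=\cF$, $A=\emptyset$. Indeed, $y_k(\cF,\emptyset)=|\cN(k)|/F$ has average at least $p$, and $\phi_{m+1}$ is convex and nondecreasing.

For $j=0$, (R3) and subadditivity give $\sum_{f\in C}g(f\mid A)\geq|C|\sum_ky_k(C,A)$. So a single index of $C$ will do.

Now assume the claim for some $j\leq m$. Put $L=L_{m-j}\leq L_m$ and let $|C|\geq S/L$. Apply Lemma \ref{regular} with $\lambda=\delta|C|/(2r)$. This gives at most $2^{2rL/\delta^2}$ parts. Call a part \textit{large} if it has at least $S/L_{m+1-j}=S2^{-3rL/\delta^2}$ elements. The other parts have total size at most $S2^{-rL/\delta^2}\leq\delta S/L\leq\delta|C|$.

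Call a part \textit{good for $k$} if it is large and satisfies (\ref{quiet}). The parts good for $k$ contain all but at most $2\delta|C|$ elements of $\cN(k)\cap C$. By (\ref{size}), we have $(r^j+1)\sqrt S\leq2r^m\sqrt S\leq\lambda$. Hence, for a part $P$ that is good for $k$,
\begin{equation}
\label{cheap}
g_k(T)\leq\delta|C|/r\qquad\text{whenever }T\subseteq P\text{ and }|T|\leq r^j.
\end{equation}

Draw parts $P_1,\dots,P_r$ independently, choosing $P$ with probability $|P|/|C|$. Let $\pi_k$ be the probability that one such part is good for $k$. Define sets $T_1,\dots,T_r$ in turn, writing $A_i=A\cup T_1\cup\dots\cup T_{i-1}$. If $P_i$ is large, let $T_i$ be the set given by the claim for $(P_i,A_i)$. Otherwise let $T_i=\emptyset$. The union $T$ of these sets has at most $r^{j+1}$ elements, and
\begin{equation}
\label{chain}
g(T\mid A)=\sum_{i=1}^rg(T_i\mid A_i)\geq\sum_k\ \sum_{i:\,P_i\text{ good for }k}\phi_j\big(y_k(P_i,A_i)-3j\delta\big).
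\end{equation}

Fix a user $k$ for which $z_k=y_k(C,A)-3(j+1)\delta$ is positive. Condition on an outcome of $P_1,\dots,P_{i-1}$ in which all these parts are good for $k$. Such outcomes have total probability $\pi_k^{i-1}$. By (\ref{cheap}) we have $g_k(T_1\cup\dots\cup T_{i-1})\leq\delta|C|$. Therefore
\[
\sum_{P\text{ good for }k}g_k(\cN(k)\cap P\mid A_i)\geq g_k(\cN(k)\cap C\mid A_i)-2\delta|C|\geq\big(y_k(C,A)-3\delta\big)|C|,
\]
and so
\[
\sum_{P\text{ good for }k}\frac{|P|}{|C|}\big(y_k(P,A_i)-3j\delta\big)\geq z_k .
\]
Taking $i=1$ shows that $\pi_k\geq z_k$. By Jensen's inequality, the term $(k,i)$ of (\ref{chain}) has conditional expectation at least $\pi_k\phi_j(z_k/\pi_k)$. All terms of (\ref{chain}) are nonnegative. By (\ref{holder}), the expected total contribution of user $k$ is thus at least
\[
\sum_{i=1}^r\pi_k^{i}\,\phi_j(z_k/\pi_k)=\psi(\pi_k)\phi_j(z_k/\pi_k)\geq\phi_{j+1}(z_k).
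\]
Users with $z_k\leq0$ have $\phi_{j+1}(z_k)=0$. Hence $\Ex\,g(T\mid A)\geq\sum_k\phi_{j+1}(z_k)$, and some outcome gives the required set $T$.
\end{IEEEproof}

\section{Analysis of the Bounds}
\label{analysis}
For $0<p<1$ and $j\geq1$, the limit of $\phi_j(p)$ as $r\to\infty$ is
\[
\Phi_j(p)=\left(\frac{p^{1/j}}{1-p^{1/j}}\right)^j=\frac{p}{(1-p^{1/j})^j}.
\]
The first of these numbers, $\Phi_1(p)=p/(1-p)$, is the limiting rate of \cite{MaN}. We first keep the number of rounds constant.

\begin{theorem}
\label{thmlevels}
Fix $p\in(0,1)$, an integer $m\geq1$ and a constant $R_0<\Phi_{m+1}(p)$. If a caching graph with uncached fraction at least $p$ has a linear delivery of rate at most $R_0$, then $F=\Omega(K\log^{(m)}K)$ as $K\to\infty$. This applies in particular to clique covers.
\end{theorem}
\begin{IEEEproof}
Suppose instead that $F=o(K\log^{(m)}K)$ along a sequence with $K\to\infty$. Choose constants $r$ and $\delta$ with $\phi_{m+1}(p-3(m+1)\delta)>R_0$. By Lemma \ref{transpose}, the graph $B^T$ has a delivery of length $S=RF$. It has $F$ users and $K$ subfile indices.

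We apply Proposition \ref{main} to $B^T$ with $L_0=S/K=o(\log^{(m)}K)$. By induction, $L_i=(\log^{(m-i)}K)^{o(1)}$ for $1\leq i\leq m$, and so $L_m=K^{o(1)}$. Lemma \ref{ranks}, applied to $B$, gives $S\geq pK$. Hence (\ref{size}) holds for large $K$. The proposition then gives $S>R_0F$, a contradiction.
\end{IEEEproof}

\begin{example}
Let each user cache half of the library, so that the optimal rate tends to $1$. We have $\Phi_2(1/2)>5.8$ and $\Phi_3(1/2)>56.9$. A linear delivery of rate $5.8$ therefore needs $F=\Omega(K\log K)$, and one of rate $56.9$ needs $F=\Omega(K\log\log K)$.
\end{example}

Next we let the number of rounds grow with $K$.

\begin{theorem}
\label{thmlinear}
Fix $p\in(0,1)$. If $F=O(K)$ and the uncached fraction is at least $p$, then every delivery has rate $R\geq(\log^*K)^{(1-o(1))\log^*K}$ as $K\to\infty$.
\end{theorem}
\begin{IEEEproof}
Let $\ell=\log^*K$. We may assume $R\leq\ell^\ell$. In Proposition \ref{main}, take $r=\ell$, $\delta=p/(6\ell)$ and $L_0=\ell^\ell$. Put $b_i=2aL_i$. Since $2a\leq2^{aL_i}$, we have $b_{i+1}\leq2^{b_i}$. Choose
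\[
m=\ell-\log^*b_0-2=(1-o(1))\ell .
\]
Then $\log^*b_m\leq\ell-2$, so $L_m\leq b_m<\log K$. As $S\geq pK$, condition (\ref{size}) holds for large $K$. Also $m+1\leq r$ and $3(m+1)\delta\leq p/2$. Keeping only the first $m+1$ terms of $\psi$, we get
\[
RF\geq K\phi_{m+1}(p/2)\geq K\big((m+1)p/2\big)^{m+1}=K\ell^{(1-o(1))\ell}.
\]
The result follows since $F=O(K)$.
\end{IEEEproof}

We can now prove the graph theoretic statements of Table \ref{tab2}.

\begin{theorem}
\label{thmrs}
The following hold as $n\to\infty$.
\begin{itemize}
\item[(a)] There are absolute constants $\alpha',\gamma_0>0$ such that, for fixed $0<\gamma\leq\gamma_0$, every $(n,\frac14-\gamma,t)$-RS graph has $t\leq n/(\log n)^{\alpha'/(\gamma\log(1/\gamma))}$.
\item[(b)] For a fixed integer $m\geq1$ and fixed $c>2^{-(m+2)}$, every $(n,c,t)$-RS graph has $t=O(n/\log^{(m)}n)$.
\item[(c)] For fixed $p\in(0,1)$, every graph with $n$ vertices and at least $pn^2/2$ edges has strong chromatic index at least $n(\log^*n)^{(1-o(1))\log^*n}$.
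\end{itemize}
\end{theorem}
\begin{IEEEproof}
In (a) and (b) we may assume $t\geq\sqrt n$, so that $\log^{(m)}t=\Theta(\log^{(m)}n)$ for each $m\geq1$. Lemma \ref{translate} gives a clique cover with $K=t$, $F=n$ and $R\leq1$.

For (a), take $\gamma\leq1/8$, $p=\frac12-2\gamma$ and $\epsilon=16\gamma$. Then $(1+\epsilon)p/(1-p)\geq1$. For small $\gamma_0$, Theorem \ref{thmnear} applies with $p_0=1/4$ and gives the bound.

For (b), we may assume $c<1/2$ and take $p=2c$. Then $p^{1/(m+1)}>1/2$, so $\Phi_{m+1}(p)>1$. Now apply Theorem \ref{thmlevels} with $R_0=1$.

For (c), let $B$ be the bipartite double cover of the graph. It has $K=F=n$ and at least $pn^2$ edges. Every induced matching of the graph lifts to an induced matching of $B$. A strong edge coloring with $S$ colors thus gives a delivery of rate $S/n$, and Theorem \ref{thmlinear} applies.
\end{IEEEproof}

\section{Conclusion}
\label{conclusion}
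For symmetric uncoded caching with a constant uncached fraction, we have obtained lower bounds on $F/K$ that strengthen as the rate falls. Under linear delivery they pass through successive iterated logarithms at the thresholds $\Phi_j(p)$. For clique covers of near-optimal rate they exceed any fixed power of $\log K$.

We do not claim that these bounds are tight. They do not exclude a constant rate with $F=K^{1+o(1)}$. In the setting of Theorem \ref{thmlinear}, the constructions of \cite{AMS,STD} reach rate $K^{\delta}$ for every $\delta>0$, which is far above our bound. Our proofs also leave open whether Theorem \ref{thmnear} holds beyond clique covers, and whether the thresholds of Theorem \ref{thmlevels} hold for nonlinear delivery.

\appendices
\section{Proof of Lemma \ref{reweight}}
\label{appreweight}
Put $\theta=1/\ln L\leq1/2$ and $q=2/(1+\theta)$. Consider nonnegative weights $w$ and $w'$ on the two sides of $H$ with $\sum_uw(u)^q=\sum_vw'(v)^q=1$. Choose them to maximize
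\[
\Lambda=\sum_{uv\in E(H)}w(u)w'(v).
\]
Constant weights, together with $n\leq LK$ and $L^\theta=e$, show that
\begin{equation}
\label{Lambda}
\Lambda\geq\beta Kn^{-\theta}\geq(\beta/e)K^{1-\theta}.
\end{equation}
At the maximum, H\"older's inequality is tight in each of $w$ and $w'$. So $\sum_{v\in\cN(u)}w'(v)=\Lambda w(u)^{q-1}$ for every $u$, and similarly on the other side. The distribution $\nu(uv)=w(u)w'(v)/\Lambda$ therefore has marginals $\mu=w^q$ and $\mu'=(w')^q$. From now on we ignore vertices of weight zero.

We first prove (i). Degrees are at most $K$, so H\"older's inequality gives
\[
\Lambda\mu(u)^{(1-\theta)/2}=\sum_{v\in\cN(u)}w'(v)\leq K^{(1-\theta)/2}.
\]
With (\ref{Lambda}), this yields $K\mu(u)\leq(e/\beta)^{2/(1-\theta)}\leq(e/\beta)^4$. The same holds for $\mu'$. Hence
\[
\frac{\nu(uv)}{\sqrt{\mu(u)\mu'(v)}}=\frac{(\mu(u)\mu'(v))^{\theta/2}}{\Lambda}\leq\frac{(e/\beta)^{4\theta+1}}{K}\leq\frac\kappa K .
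\]

We turn to (ii), taking all norms with respect to $\mu$ or $\mu'$. Let $\varphi$ and $\varphi'$ be nonnegative functions on the two sides. Comparing the weights $w\varphi$ and $w'\varphi'$ with the maximizer gives the hypercontractive inequality
\[
\Ex_\nu[\varphi(u)\varphi'(v)]\leq\|\varphi\|_q\|\varphi'\|_q .
\]
Consider the random walk that alternates between the sides according to $\nu$. Let $\varphi$ be a probability density on either side, and let $\tilde\varphi$ be the density one step later. Both have $L^1$ norm $1$, and $\|\cdot\|_q\leq\|\cdot\|_1^\theta\|\cdot\|_2^{1-\theta}$. Thus
\[
\|\tilde\varphi\|_2^2=\Ex_\nu[\varphi\tilde\varphi]\leq\big(\|\varphi\|_2\|\tilde\varphi\|_2\big)^{1-\theta}.
\]
Since $\|\tilde\varphi\|_2\geq1$, it follows that
\begin{equation}
\label{nash}
\|\tilde\varphi\|_2\leq\|\varphi\|_2^{1-\theta}.
\end{equation}

Let $\varphi_{u,j}$ be the density of the walk $j\geq1$ steps after it starts at $u$. Let $\sigma_i$ denote the singular values of $\nu$. Computing the Hilbert--Schmidt norm of the $j$-step operator gives $\Ex_{u\sim\mu}\|\varphi_{u,j}\|_2^2=\sum_i\sigma_i^{2j}$. For $j=1$, property (i) bounds this quantity by
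\[
\sum_{uv\in E(H)}\frac{\nu(uv)^2}{\mu(u)\mu'(v)}\leq nK\frac{\kappa^2}{K^2}\leq\kappa^2L .
\]
Applying (\ref{nash}) $j$ times, and then Jensen's inequality, we get
\[
\sum_i\sigma_i^{2j+2}\leq(\kappa^2L)^{(1-\theta)^j}.
\]
Take $j=\lceil\ln(1/\eta)\ln L\rceil$, so that $(1-\theta)^j\leq\eta$. For $\eta\leq1/2$ we have $1-\eta\geq e^{-2\eta}$. The number of singular values that are at least $1-\eta$ is therefore at most
\[
e^{4\eta(j+1)}(\kappa^2L)^\eta\leq e^4\kappa L^{4\eta\ln(1/\eta)+\eta}\leq e^4\kappa L^{6\eta\ln(1/\eta)}.
\]
This proves (ii).

\end{document}
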